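# Exact Asymptotics of Orthogonal Least Squares in Gaussian and Order-One Hybrid Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The undersampling trade-off of Basis Pursuit in Gaussian dictionaries is known exactly, whereas for Orthogonal Least Squares (OLS) and Orthogonal Matching Pursuit (OMP) only bounds have been available. We determine the limiting behaviour of both greedy algorithms when the sparsity and the number of noiseless measurements are proportional to the dimension $N$. The signal is assumed to have bounded entries with a limiting empirical law. In a Gaussian dictionary, the residual norm and the fraction of correct selections converge to quantities given by a free boundary problem for Brownian motion, which we prove has a unique solution. The algorithm stops after $(s^*+o(1))N$ iterations, where $s^*$ is the lifetime of that solution. We then add to every column a random multiple of a common vector, which gives the highly coherent hybrid dictionary of order one. For sign-symmetric coefficient laws, unmodified OLS has exactly the same limit in this dictionary, however strong the common component is. We also show that, for suitable coefficient laws, OLS recovers the signal with arbitrarily close to one measurement per nonzero entry.

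## I. Introduction

Compressed sensing (CS) seeks a $K$-sparse vector $\mathbf x\in\mathbb R^N$ from $M<N$ linear measurements
$$\mathbf y=\mathbf\Phi\mathbf x .\tag{1}$$
For a greedy recovery algorithm, three questions arise:

- How many measurements does it need?
- How many iterations does it take, and how many of its selections are wrong?
- How do the answers change when the columns of $\mathbf\Phi$ are correlated?

For Basis Pursuit (BP) with a Gaussian matrix, the first question is answered by the Donoho–Tanner phase transition [2]. Much less is known for greedy algorithms. Tropp and Gilbert [3] showed that $K$ iterations of OMP succeed with $\mathcal O(K\ln N)$ measurements. Fletcher and Rangan [4] reduced this to about $2K\ln(N-K)$. They observed that, as long as no mistake is made, the correlations of a wrong column with successive residuals are rescaled samples of a Brownian motion. Zhang [5] and Foucart [6] showed that $\mathcal O(K\ln(N/K))$ measurements suffice for OMP and OLS if $\mathcal O(K)$ iterations are allowed; see also [7].

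When $K$ is proportional to $N$, wrong selections are to be expected (see Su [8]). An exact theory must therefore follow the algorithm through order $N$ steps, mistakes included. The exact large-system analyses of stagewise OMP [9] and message passing [10] treat a fixed number of steps. To our knowledge, none has been given for OLS or OMP.

For correlated columns, Soussen et al. [11] introduced hybrid dictionaries and found numerically that OLS copes with them better than OMP. Mukhopadhyay, Vashishtha and Chakraborty [1] attributed this to a *decorrelation* of the projected columns. Their argument is conditional on the earlier selections being correct. They suggested running $2K$ iterations, and left a rigorous treatment of a general iteration open. Existing guarantees for such factor structure, for instance [12], [13], first adjust or rescale the data and hold up to unspecified constants.

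### A. Main Objectives

We work with noiseless measurements, $M/N\to\delta\in(0,1)$, $K/N\to\rho>0$, and bounded signals with a limiting empirical law $\pi$.

- For Gaussian dictionaries we find the limiting trajectory of OLS and OMP, and a number $s^*(\delta,\pi)\le\delta$. With $\beta N$ iterations, $\beta<\delta$, the recovery probability tends to one if $\beta>s^*$ and to zero if $\beta<s^*$ (Theorem V.1).
- We deduce that $K$ iterations fail in this regime. On the other hand, for any $\delta>\rho$ there are laws $\pi$ for which recovery succeeds (Corollaries V.1 and V.2).
- For hybrid dictionaries of order one and symmetric $\pi$, we prove that decorrelation is asymptotically exact: OLS has the same trajectory and the same $s^*$ (Theorem VI.1).

The limit is related to the inverse first passage problem [14] and to particle systems with selection [15]. The additional difficulty here is that the removed particles determine the drift and the diffusivity of the remaining ones.

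## II. Description of OLS for CS

### A. Notation

The columns of $\mathbf\Phi$ are $\boldsymbol\phi_j$, and $S$ is the support of $\mathbf x$. For an index set $J$, $\mathbf P_J^\perp$ projects onto the orthogonal complement of the span of $\mathbf\Phi_J$. Norms are Euclidean or spectral. "With high probability" (w.h.p.) means with probability tending to one. We write $\mathcal O_*(\epsilon)$ for a random variable whose $L^n$ norm is at most $C_n\epsilon$ for every $n$, uniformly in $N$ and in all indices.

### B. OLS Algorithm

Start with $T^0=\emptyset$ and $\mathbf r^0=\mathbf y$. While $\mathbf r^k\ne0$:

- *Identify:* $i=\arg\max_{j\notin T^k}|\langle\boldsymbol\phi_j,\mathbf r^k\rangle|/\|\mathbf P^\perp_{T^k}\boldsymbol\phi_j\|$.
- *Augment:* $T^{k+1}=T^k\cup\{i\}$.
- *Update:* $\mathbf r^{k+1}=\mathbf P^\perp_{T^{k+1}}\mathbf y$.

OMP uses the denominator $\|\boldsymbol\phi_j\|$ instead. The estimate at iteration $k$ is the least squares fit on $T^k$. Let $k_N$ be the first $k$ with $\mathbf r^k=0$.

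## III. Random Measurement Ensembles

**Uncorrelated dictionary.** The entries of $\mathbf\Phi$ are i.i.d. $\mathcal N(0,1)$. The customary factor $M^{-1/2}$ plays no role.

**Hybrid dictionary of order one** [1], [11]. The columns are
$$\boldsymbol\phi_j=\mathbf n_j+\sqrt M\,T u_j\mathbf a .$$
Here $\mathbf a$ is a unit vector, and $\mathbf n_j\sim\mathcal N(0,\mathbf I)$ and $u_j\sim\mathcal U[0,1]$ are independent. The bias $T=T_N$ is any sequence with $\inf_NT_N>0$. OLS is unaffected by the scaling of the columns, and $\mathbf x$ always denotes the coefficients with respect to these unnormalized columns.

**Signals.** The vectors $\mathbf x=\mathbf x^{(N)}\in[-1,1]^N$ are deterministic. The empirical law of their entries converges weakly to $\pi$, and
$$M/N\to\delta\in(0,1),\qquad K/N\to\rho:=1-\pi(\{0\})>0 .\tag{2}$$
In the hybrid case we also assume that $\pi$ is symmetric about zero. Throughout, $X\sim\pi$ and $R=(\delta\,\mathbb EX^2)^{1/2}$.

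Both ensembles can be written as
$$\mathbf\Phi=\begin{bmatrix}\Lambda\mathbf v^T\\ \mathbf G\end{bmatrix},$$
with $\mathbf G$ a standard Gaussian matrix whose columns are $\mathbf g_j$. In the uncorrelated case take $\mathbf v=0$ and $\Lambda=1$. In the hybrid case rotate $\mathbf a$ to the first axis, take $\Lambda=T\sqrt M$, and rename $M-1$ as $M$.

Multiplying $\boldsymbol\phi_j$ and $x_j$ by the same independent random sign does not change the run. We do so, condition on the signs and on $\mathbf v$, and pass to subsequences. We may then assume that $\pi$ is symmetric, that $\mathbf v$ is deterministic with $|v_j|\le2$, and that the empirical law of $(x_j,v_j)$ converges to that of an *independent* pair $(X,V)$. Here $V=0$ in the uncorrelated case and $V\sim\mathcal U[-1,1]$ in the hybrid case. This independence is what requires symmetry of the original law in the hybrid case.

## IV. Properties of the Projected Dictionary

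### A. A Recursion for the Selection Step

Let $\mathbf y_0=\mathbf G\mathbf x$, and let $\mathcal V_k$ be the span of $\mathbf y_0$ and $\{\mathbf g_j:j\in T^k\}$. Let $\mathbf h_j=\mathbf h_j(k)$ be the component of $\mathbf g_j$ orthogonal to $\mathcal V_k$, so that $\sum_jx_j\mathbf h_j=0$. Put
$$\xi_j(0)=\big(\langle\mathbf g_j,\mathbf y_0\rangle/\|\mathbf y_0\|,\ v_j\big)^T,\qquad\Gamma_0=\mathrm{diag}(1,0).$$
If $i$ is the next selection and $\mathbf h_i\ne0$, put
$$\xi_j(k+1)=\xi_j(k)-\frac{\langle\mathbf h_j,\mathbf h_i\rangle}{\|\mathbf h_i\|^2}\xi_i(k),\qquad\Gamma_{k+1}=\Gamma_k+\frac{\xi_i(k)\xi_i(k)^T}{\|\mathbf h_i\|^2}.\tag{3}$$

**Lemma IV.1.** *Let $\tilde\Gamma=\Gamma_k+\mathrm{diag}(0,\Lambda^{-2})$ and $\mathbf b=(\|\mathbf y_0\|,\langle\mathbf x,\mathbf v\rangle)^T$. Then $\xi_j=0$ for $j\in T^k$, $\sum_jx_j\xi_j=\mathbf b$, and*
$$\|\mathbf r^k\|^2=\mathbf b^T\tilde\Gamma^{-1}\mathbf b,\quad\langle\boldsymbol\phi_j,\mathbf r^k\rangle=\xi_j^T\tilde\Gamma^{-1}\mathbf b,\quad\|\mathbf P_{T^k}^\perp\boldsymbol\phi_j\|^2=\|\mathbf h_j\|^2+\xi_j^T\tilde\Gamma^{-1}\xi_j .$$
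*Moreover, $\|\mathbf y_0\|^2\le\|\mathbf G\|^2\,\|\mathbf x_{(T^k)^c}\|^2\,\mathrm{tr}\,\Gamma_k$.*

*Proof.* Start from $\mathbf d^1=\mathbf y_0/\|\mathbf y_0\|$ and $\mathbf d^2=0$. At each step subtract $\xi_i^l\mathbf h_i/\|\mathbf h_i\|^2$ from $\mathbf d^l$, where $\xi_i^l$ is the $l$th coordinate of $\xi_i$. By induction, the vectors $(0,\mathbf d^1)$ and $(\Lambda^{-1},\mathbf d^2)$ have Gram matrix $\tilde\Gamma$. Their inner products with $\boldsymbol\phi_j$ and $\mathbf y$ are $\xi_j$ and $\mathbf b$. They form a basis of the orthogonal complement of the selected columns in $\mathbb R\oplus\mathcal V_k$, a space which contains $\mathbf y$. This gives the identities. The inequality is Cauchy–Schwarz applied to $\|\mathbf y_0\|=\sum_{j\notin T^k}x_j\langle\mathbf g_j,\mathbf d^1\rangle$. ∎

### B. Joint Correlation

Let $\mathcal F_k$ be generated by $\mathbf y_0$, the first $k$ selected indices and columns, the projections of all $\mathbf g_j$ on $\mathcal V_k$, and all the norms $\|\mathbf g_j\|$. By Lemma IV.1, the next selection $i$ is $\mathcal F_k$-measurable. The norms have to be included, so the $\mathbf h_j$ are not conditionally Gaussian.

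Fix $s_0\in(0,\delta)$ and $L>1$. Let $k^\dagger$ be the first $k$ at which $k\ge s_0N$, or $\mathrm{tr}\,\Gamma_k\ge L$, or one of the following fails:
$$\|\mathbf x_{(T^k)^c}\|^2\ge\frac{R^2N}{6(L+1)},\quad\max_j\|\xi_j\|\le N^{1/10},\quad\max_{j\notin T^k}\Big|\frac{\|\mathbf h_j\|^2}{M-k}-1\Big|\le N^{-1/4}.\tag{4}$$
For $k<k^\dagger$, let $\mathcal J$ be the complement of $T^k\cup\{i\}$, and set
$$\mathbf q_a=\frac{\mathbf h_a}{\|\mathbf h_a\|},\quad p_a=\frac{x_a\|\mathbf h_a\|}{\sqrt N},\quad\Pi=\sum_{a\in\mathcal J}p_a^2,\quad\omega_a=\langle\mathbf q_a,\mathbf q_i\rangle .$$

**Lemma IV.2.** *On $\{k<k^\dagger\}$, for $a\in\mathcal J$,*
$$\omega_a=\gamma_a-p_ap_i/\Pi+\epsilon_a,$$
*where $(\sum_a\epsilon_a^2)^{1/2}=\mathcal O_*(N^{-1})$, $\mathbb E[\gamma_a|\mathcal F_k]=0$ and $\mathbb E[|\gamma_a|^n|\mathcal F_k]\le C_nN^{-n/2}$. Furthermore,*
$$\mathbb E[\gamma_a\gamma_{a'}|\mathcal F_k]=\frac{1_{a=a'}}{M-k}+\mathcal O_*(N^{-4/3}),\qquad\mathbb E[\omega_a^2|\mathcal F_k]=\frac1{M-k}+\mathcal O_*(N^{-4/3}).$$

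*Proof.* See Appendix A. ∎

Thus each $\xi_a$ performs a random walk with a drift proportional to $x_a$. Let $N\zeta_j$ be the iteration at which $j$ is selected, with $\zeta_j=1$ if $j\notin T^{k^\dagger}$.

In the next lemma, convergence is almost sure after a Skorokhod representation. The objects $s_1,\Gamma,m,\lambda$ may depend on the realization. The symbols $\mathbb P$ and $\mathbb E$ refer to the limiting empirical law, with these objects held fixed.

**Lemma IV.3.** *Every subsequence has a further subsequence along which $k^\dagger/N\to s_1>0$, $\Gamma_{\lfloor sN\rfloor\wedge k^\dagger}\to\Gamma(s)$ uniformly, and the empirical law of $(x_j,v_j,\zeta_j)$ converges to that of $(X,V,\zeta)$. Either $s_1=s_0$ or $\mathrm{tr}\,\Gamma(s_1)=L$. The following hold on $[0,s_1]$.*

*(i) There are an absolutely continuous $m=(m_1,m_2)^T$ and a continuous centered Gaussian process $W=(W^1,W^2)^T$, independent of $(X,V)$, with independent increments and $\mathrm{Cov}\,W_s=\Gamma(s)$, such that $\xi_s=Xm(s)+(0,V)^T+W_s$ satisfies*
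$$\mathbb P(\zeta\le s)=s,\quad\mathbb E[X\xi_s;\zeta>s]=(R,0)^T,\quad\Gamma(s)=\Gamma_0+\mathbb E\Big[\frac{\xi_\zeta\xi_\zeta^T}{\delta-\zeta};\zeta\le s\Big].\tag{5}$$

*(ii) In the hybrid case $\Gamma_{22}(s)>0$ for $s>0$; put $\mu=-\Gamma_{12}/\Gamma_{22}$. In the uncorrelated case put $\mu=0$. Let $Z=\xi^1+\mu\xi^2$. There is a lower semicontinuous $\lambda:(0,s_1]\to[R,\infty]$ such that, almost surely, $\zeta$ is the first time at which $|Z_s|\ge\lambda(s)$, and $|Z_\zeta|=\lambda(\zeta)$ on $\{\zeta\le s_1\}$.*

*(iii) The function $\Theta=\Gamma_{11}+\mu\Gamma_{12}$ equals $1+\int_0^s\lambda(u)^2(\delta-u)^{-1}du$. For $0<s<s_1$, $\|\mathbf r^{\lfloor sN\rfloor}\|^2/(M\|\mathbf x\|^2)\to1/\Theta(s)$.*

*Proof.* See Appendix B. ∎

### C. Smallest Singular Value and Termination

The next lemma turns approximate recovery into exact recovery. Its second part adapts Zhang's argument [5].

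**Lemma IV.4.** *For $s_0<\delta$ there is $\alpha=\alpha(s_0,\delta)>0$ such that, w.h.p., all sets with $|J|\le s_0N$ satisfy*
$$\sigma_{\min}(\mathbf\Phi_J)^2\ge\alpha N,\qquad\|\mathbf P_J^\perp\mathbf y\|^2\ge\alpha N\|\mathbf x_{J^c}\|^2.\tag{6}$$
*Suppose that (6) holds, $|S\setminus T^k|=\ell$ and $\|\mathbf P^\perp_{T^k}\mathbf\Phi\|^2\le\alpha'N$. There is $C=C(\alpha'/\alpha)$ such that $k_N\le k+C\ell$, provided $k+C\ell\le s_0N$.*

*Proof.* See Appendix C. ∎

## V. Analysis of OLS in Uncorrelated Dictionaries

**Definition 1.** Let $s_1<\delta$. Let $m:[0,s_1]\to\mathbb R$ be absolutely continuous, and let $\lambda:(0,s_1]\to(0,\infty]$ be lower semicontinuous and square integrable. With $B$ a standard Brownian motion independent of $X$, put
$$\Theta(s)=1+\int_0^s\frac{\lambda(u)^2}{\delta-u}\,du,\quad Z_s=Xm(s)+B_{\Theta(s)},\quad\zeta=\inf\{s>0:|Z_s|\ge\lambda(s)\},$$
with $\zeta=1$ if there is no such time. The pair $(\lambda,m)$ *solves the free boundary problem* on $[0,s_1]$ if
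$$\mathbb P(\zeta\le s)=s\quad\text{and}\quad\mathbb E[XZ_s;\zeta>s]=R\qquad(0\le s\le s_1).\tag{7}$$

One should read $Z_s$ as the rescaled correlation of a typical column with the residual after $sN$ iterations. Then $\lambda(s)$ is the largest correlation, and $\zeta$ is the selection time of the column. The problem depends on $\pi$ only through the law of $|X|$. We write $E(s)=\mathbb E[X^2;\zeta>s]$.

**Lemma V.1.** *For each $s_1<\delta$, there is at most one solution on $[0,s_1]$.*

*Proof.* See Appendix D. ∎

Let $s^*=s^*(\delta,\pi)$ be the supremum of those $s_1<\delta$ for which a solution exists.

**Theorem V.1.** *Let the dictionary be uncorrelated, and let the signals be as in Section III. Then $0<s^*\le\delta$. If $s^*<\delta$, then $\Theta(s)\to\infty$ as $s\uparrow s^*$. For both OLS and OMP and every $s\in(0,s^*)$, in probability,*
$$\frac{\|\mathbf r^{\lfloor sN\rfloor}\|^2}{M\|\mathbf x\|^2}\to\frac1{\Theta(s)},\qquad\frac{|T^{\lfloor sN\rfloor}\cap S|}{N}\to\mathbb P(X\ne0,\zeta\le s),\qquad\frac{k_N}N\to s^*.\tag{8}$$
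*For $\beta<\delta$, the probability of exact recovery within $\beta N$ iterations tends to $1$ if $\beta>s^*$ and to $0$ if $\beta<s^*$.*

*Proof.* Here $\mu=0$, so every limit in Lemma IV.3 yields a solution $(\lambda,m_1)$ on $[0,s_1]$. In particular $s^*>0$. Also
$$\Theta\le\mathrm{tr}\,\Gamma\le\Theta+(\delta-s_0)^{-1},\tag{9}$$
trivially so in the present case, where $\Gamma_{22}=0$.

Given $s<s^*$, choose $s_0>s$ and $L>\Theta(s)+(\delta-s_0)^{-1}$. By Lemma V.1 and (9), every limit has $s_1>s$ and agrees with the unique solution. This proves the first two limits in (8). For the second we also use (2), which says that no fraction of the support escapes to zero.

The residual is thus nonzero at iteration $\lfloor sN\rfloor$ w.h.p., so $k_N\ge(s^*-o(1))N$. If $s^*=\delta$, the third limit follows because $k_N$ cannot exceed the number of rows.

Suppose $s^*<\delta$, and take $s_0\in(s^*,\delta)$. For every $L$ we have $s_1\le s^*<s_0$, and hence $\mathrm{tr}\,\Gamma(s_1)=L$. So $\Theta$ is unbounded. Passing to the limit in (6) gives
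$$\alpha E(s)\le R^2/\Theta(s)\qquad(s<\min(s^*,s_0)).\tag{10}$$
Therefore $\mathbb P(X\ne0,\zeta>s)\to0$ as $s\uparrow s^*$. Since $\|\mathbf G\|^2\le5N$ w.h.p., Lemma IV.4 shows that, for $s$ close to $s^*$,
$$k_N/N\le s+C\,\mathbb P(X\ne0,\zeta>s)+o(1).$$
Letting $s\uparrow s^*$ completes (8).

Finally, almost surely every set $J$ with $|J|<M$ indexes independent columns, and has $\mathbf P_J^\perp\mathbf y=0$ only if $S\subseteq J$. So the output equals $\mathbf x$ whenever $k_N<M$. ∎

The derivation of (10) applies to every $s_0<\delta$. We use it to obtain two explicit consequences.

**Corollary V.1.** *There is $c=c(\pi)>0$ such that, for every $\delta\in(\rho,1)$, w.h.p. at least $(c-o(1))N$ of the first $K$ selections are wrong. Hence $K$ iterations fail w.h.p. If $\delta<\rho+c$, then w.h.p. no number of iterations recovers $\mathbf x$.*

*Proof.* We have $s^*\ge\rho$. Adding rows only improves (6), so $\alpha=\alpha(2\rho/3,\rho)$ serves for all $\delta>\rho$. Put $\bar s=\mathbb EX^2/2$. Then $E(\bar s)\ge\bar s$, and (10) gives $\Theta(\bar s)\le2/\alpha$. So $\lambda(u)^2\le2/(\alpha\bar s)$ for some $u\le\bar s$. Consequently
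$$\mathbb P(X=0,\zeta\le\bar s)\ge(1-\rho)\,\mathbb P\big(B_1^2\ge2/(\alpha\bar s)\big)=:c.\qquad∎$$

*Remark 1.* Theorem V.1 of [1] states that $K$ iterations succeed with $\mathcal O(K\ln(N/K))$ measurements, after a warm start with a dummy column. Its proof uses $N>K^{3/2}$. The warm start is equivalent to deleting one row, so Corollary V.1 shows that the statement does not extend to $K$ proportional to $N$.

**Corollary V.2.** *Let $0<\rho<\rho+\varepsilon<\delta<1$. Let the nonzero coefficients have limiting magnitudes $e^{-nU}$, with $U\sim\mathcal U[0,1]$. If the constant $n$ is large enough, then $s^*\le\rho+\varepsilon$.*

*Proof.* For every $t>0$ we have $\mathbb E[|X|;|X|\le t]\le t/n$. Ordering two independent copies by magnitude gives $\mathbb E[|X|;\zeta>s]^2\le2E(s)/n$. By (7), $R^2\le2\lambda^2E/n$. With (10) for $s_0=\rho+\varepsilon$, this yields $\lambda^2\ge\alpha n\Theta/2$.

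Put $s=\rho+\varepsilon/2$. We may assume $s<s^*$. Fix $\eta>0$, and suppose that $\mathbb P(X\ne0,\zeta>s)>\eta$. Then $E(s)\ge\eta e^{-2n}$, so $\Theta(s)\le e^{2n}/(\alpha\eta)$. A union bound over dyadic intervals of Brownian time gives
$$\varepsilon/2\le\mathbb P(X=0,\zeta\le s)\le2(1+\log_2\Theta(s))\,e^{-\alpha n/8},$$
which is false for large $n$. So at most $(\eta+o(1))N$ support indices remain at time $s$. For small $\eta$, Lemma IV.4 gives $s^*\le s+C\eta\le\rho+\varepsilon$. ∎

*Remark 2.* The measurement threshold of BP is strictly larger than $\rho$ and does not depend on the magnitudes [2]. Thus OLS and OMP succeed beyond that threshold for some signals of bounded dynamic range.

## VI. Signal Recovery Using OLS with Hybrid Dictionaries

By Lemma IV.3, the bias affects the limiting selection rule only through $\mu$. Symmetry alone does not force $\mu=0$, because the feedback on $\mu$ is singular at $s=0$ and could amplify an imbalance. We show that it acts in the restoring direction.

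**Lemma VI.1.** *In the hybrid case, every limit in Lemma IV.3 has $\mu\equiv0$ and $\Gamma_{22}(s)\le(\delta-s)^{-1}$.*

*Proof.* Constants may depend on the limit. Let $\varphi=C(1+\lambda^2+|m_1'|)$, which is integrable.

*Step 1: a formula for $\mu$.* Put $Y=W^1+\mu W^2$. For $0<s\le s'$,
$$\mathrm{Cov}(Y_s,W^2_{s'})=0,\qquad\mathrm{Cov}(Y_s,Y_{s'})=\Theta(s).$$
So $Y$ is a Brownian motion with clock $\Theta$, and $W^2_{s'}$ is independent of $Y|_{[0,s']}$. With $U=Xm_1+Y$ and $\tilde V=V+Xm_2$, we have
$$Z=U+\mu\tilde V,\qquad\xi=(U-\mu W^2,\ \tilde V+W^2)^T.$$
The time $\zeta$ is a stopping time of $(X,V,Y)$. Rounding it up to finer and finer grids shows that, given $(X,V,\zeta,Y|_{[0,\zeta]})$, the variable $W^2_\zeta$ is $\mathcal N(0,\Gamma_{22}(\zeta))$. The last identity in (5) then integrates to
$$(\delta-s)\Gamma_{22}=J(s):=\mathbb E[\tilde V_\zeta^2;\zeta\le s],\qquad(\delta-s)\Gamma_{12}=\mathbb E[U_\zeta\tilde V_\zeta;\zeta\le s].$$
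Hence
$$J\mu=-\mathbb E[U_\zeta\tilde V_\zeta;\zeta\le s],\qquad J\,d\mu=-\mathbb E[Z_\zeta\tilde V_\zeta;\zeta\in ds].\tag{11}$$

The middle identity in (5) gives $m_2=-\mathbb E[XV;\zeta>s]/E(s)$, and $E$ is bounded below by (4). We also have $|\mu|\le C\lambda$. Indeed, $|\mu\tilde V_s|\le\lambda+|U_s|$ on $\{\zeta>s\}$, this event has probability at least $1-\delta$, and $\tilde V_s$ has a bounded density.

*Step 2: mirror pairs.* Keep $(X,Y)$ fixed and replace $V$ by $\pm V$. This gives two processes with the same law,
$$Z^\pm=Z^0\pm\mu V,\qquad Z^0=U+\mu Xm_2,$$
with hitting times $\zeta^\pm$. Choose a positive, even, $1$-Lipschitz $C^2$ function $g$ with $|c|\le g(c)\le\max(|c|,R)$. Define
$$\Psi(s)=\tfrac12\mathbb E\big[|V|g(U_s);\ \zeta^+\wedge\zeta^-\le s<\zeta^+\vee\zeta^-\big].$$
Symmetrizing the formula for $m_2$ gives $|m_2|\le C\Psi$. Thus $|Z^0-U|\le C\lambda\Psi$.

By Itô's formula, $d\Psi\le dI_{\rm in}-dI_{\rm out}+\varphi\Psi\,ds$. Here a pair with $\zeta^+\ne\zeta^-$ contributes $\frac12|V|g(Z^0)$ to $I_{\rm in}$ at its first hit and to $I_{\rm out}$ at its second. We claim that
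$$\mathrm{sgn}(\mu)\cdot\tfrac12\big(\mathbb E[VZ^+;\zeta^+\in ds]-\mathbb E[VZ^-;\zeta^-\in ds]\big)\ge dI_{\rm in}-dI_{\rm out}.$$
By symmetry it suffices to examine a hit of $Z^+$.

- At a first hit, $|Z^+|=\lambda>|Z^-|$. Then $\mu VZ^0>0$, and $\mathrm{sgn}(\mu)VZ^+=|V|\lambda\ge|V|g(Z^0)$.
- At a second hit, $\mathrm{sgn}(\mu)VZ^+$ is either nonnegative or equal to $-|V|\lambda$. In the latter case $|Z^0|=\lambda+|\mu V|$. In both cases it is at least $-|V|g(Z^0)$.
- At a simultaneous hit, $\mathrm{sgn}(\mu)V(Z^+-Z^-)=2|\mu|V^2\ge0$.

This proves the claim. By (11), after enlarging $\varphi$,
$$J\,d|\mu|+d\Psi\le\varphi\Psi\,ds.\tag{12}$$

Next, write $U_\zeta1_{\zeta\le s}=U_{\zeta\wedge s}-U_s1_{\zeta>s}$ and symmetrize $\mathbb E[VU_\zeta;\zeta\le s]$. By optional stopping, the first term contributes at most $C\int_0^s|m_1'|\Psi$ in absolute value. The second contributes at most $\Psi$. Replacing $V$ by $\tilde V_\zeta$ costs at most $C\int_0^s\lambda\Psi$. So (11) also gives
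$$J|\mu|\le\tilde\Psi:=\Psi+\int_0^s\varphi\Psi.\tag{13}$$

*Step 3: conclusion.* Let $H=J^{1/2}|\mu|+J^{-1/2}\tilde\Psi$. Since $J$ is increasing, (12) and (13) give
$$dH=J^{-1/2}\big(J\,d|\mu|+d\tilde\Psi\big)+\tfrac12J^{-3/2}\big(J|\mu|-\tilde\Psi\big)dJ\le2\varphi H\,ds.$$

It remains to check that $H(0+)=0$. By (11), $J\mu^2\le\mathbb E[U_\zeta^2;\zeta\le s]\to0$. Put $J_0=\mathbb E[V^2;\zeta\le s]$. Cauchy–Schwarz gives $\sup_{[0,s]}\Psi=o(J_0^{1/2})$ as $s\to0$. The same then holds for $m_2$, so $J\sim J_0$ and $J^{-1/2}\tilde\Psi\to0$.

Gronwall's inequality yields $H\equiv0$. Hence $\mu\equiv0$, $m_2\equiv0$ and $J\le1$. ∎

**Theorem VI.1.** *Let the dictionary be hybrid of order one, with $\inf_NT_N>0$. Let the signals be as in Section III, with $\pi$ symmetric. Then OLS satisfies (8) and the recovery statement of Theorem V.1, with the same $\Theta$, $\zeta$ and $s^*$ as in the uncorrelated dictionary.*

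*Proof.* By Lemma VI.1, every limit solves (7) and satisfies (9). The proof of Theorem V.1 applies once we bound $\|\mathbf P_J^\perp\mathbf\Phi\|$ for $|J|\ge s^*N/2$.

Since $V$ has no atom at zero, $\|\mathbf v_J\|^2\ge cN$ for all such $J$. Given $\mathbf w\in\mathbb R^N$, put $\mathbf w'=\langle\mathbf v,\mathbf w\rangle\mathbf v_J/\|\mathbf v_J\|^2$. This vector is supported on $J$, and $\|\mathbf w'\|\le C\|\mathbf w\|$. The first coordinate of $\mathbf\Phi(\mathbf w-\mathbf w')$ vanishes. So, w.h.p.,
$$\|\mathbf P_J^\perp\mathbf\Phi\mathbf w\|\le\|\mathbf G(\mathbf w-\mathbf w')\|\le C\sqrt N\|\mathbf w\|.\qquad∎$$

*Remark 3.* There is no upper bound on $T_N$, and OLS is told neither $\mathbf a$ nor $T_N$. Corollaries V.1 and V.2 carry over for symmetric laws. When $2\rho<\delta$, the $2K$ iterations proposed in [1] succeed w.h.p. if $s^*<2\rho$ and fail w.h.p. if $s^*>2\rho$.

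## VII. Conclusion

For noiseless, bounded signals in the proportional regime, OLS and OMP in Gaussian dictionaries are governed by the free boundary problem (7). Its lifetime gives the limiting number of iterations. For sign-symmetric signals, a bias of order one has no limiting effect on OLS.

Several questions remain open. We have not solved (7) numerically, and we have not proved that the success region $\{\delta:s^*(\delta,\pi)<\delta\}$ is an interval. If $s^*=\delta$ and $E(\delta-)=0$, our results do not decide whether recovery occurs in the last $o(N)$ iterations. Hybrid dictionaries of higher order, and asymmetric signals in hybrid dictionaries, are not covered.

## Appendix A: Proof of Lemma IV.2

We rotate two columns about their weighted sum. This is the bending move for polygons with fixed side lengths [16].

Fix the first $k+1$ selected indices, and take $a\ne b$ in $\mathcal J$ with $(x_a,x_b)\ne0$. Put $\mathbf w=x_a\mathbf g_a+x_b\mathbf g_b$ and $\mathbf z=x_b\mathbf g_a-x_a\mathbf g_b$. The isotropic Gaussian vector $\mathbf z$ is independent of $\mathbf w$ and the other columns. These determine $\mathcal V'=\mathcal V_k+\mathrm{span}\{\mathbf w\}$.

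Let $\mathcal H$ be generated by $\mathbf w$, the other columns, $\|\mathbf z\|$, and the projection of $\mathbf z$ on $\mathcal V'$. It determines all column norms and all projections on $\mathcal V_k$. Hence it determines whether the algorithm makes the given selections, and on that event it contains $\mathcal F_k$. Given $\mathcal H$, the component $\mathbf z^\perp$ orthogonal to $\mathcal V'$ has a uniform direction in a space of dimension $M-k-2$.

Let $\omega_{ab}=\langle\mathbf q_a,\mathbf q_b\rangle$ and $\tilde{\mathbf w}=p_a\mathbf q_a+p_b\mathbf q_b$. The vector $\langle\mathbf q_b,\tilde{\mathbf w}\rangle\mathbf q_a-\langle\mathbf q_a,\tilde{\mathbf w}\rangle\mathbf q_b$ is an $\mathcal H$-measurable multiple of $\mathbf z^\perp$, with squared norm $(1-\omega_{ab}^2)\|\tilde{\mathbf w}\|^2$. Its inner product with $\mathbf q_i$ is
$$D_{ab}=p_b\omega_a-p_a\omega_b+\omega_{ab}(p_a\omega_a-p_b\omega_b).$$
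Therefore $\mathbb E[|D_{ab}|^n|\mathcal H]\le C_nN^{-n/2}$, and
$$\mathbb E[D_{ab}|\mathcal H]=0,\qquad\mathbb E[D_{ab}^2|\mathcal H]=\frac{(1-\omega_{ab}^2)(\|\tilde{\mathbf w}\|^2-\langle\tilde{\mathbf w},\mathbf q_i\rangle^2)}{M-k-2}.\tag{14}$$
If $a=b$ or $x_a=x_b=0$, both $D_{ab}$ and the right sides vanish.

*The decomposition.* Sums below run over $\mathcal J$. Using $\sum_bp_b\mathbf q_b=-p_i\mathbf q_i$ to expand $\sum_bp_bD_{ab}$ gives the stated decomposition, with
$$\gamma_a=\frac1\Pi\sum_bp_bD_{ab},\qquad\epsilon_a=\frac1\Pi\Big(p_ap_i\omega_a^2+\sum_bp_b^2\omega_{ab}\omega_b\Big).$$
By (4), $|p_b|\le C$ and $\Pi\ge cN$. The Gram matrix of the $\mathbf q_j$ has norm at most $C\|\mathbf G\|^2/N=\mathcal O_*(1)$. This proves the bound on $(\epsilon_a)$. Minkowski's inequality proves the moment bounds for $\gamma_a$. In particular, $\omega_a=\mathcal O_*(N^{-1/2})$ and $\max_b|\omega_b|=\mathcal O_*(N^{-1/3})$.

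*Variances.* Since $\sum_b\omega_{ab}^2=\mathcal O_*(1)$,
$$\sum_bD_{ab}^2=\Pi\omega_a^2+p_a^2\sum_b\omega_b^2+\mathcal O_*(N^{-1/3}).$$
By (14), the conditional mean of the left side is $(\Pi+|\mathcal J|p_a^2)/(M-k)+\mathcal O_*(N^{-1/2})$. So $\nu_a=\mathbb E[\omega_a^2|\mathcal F_k]-(M-k)^{-1}$ satisfies
$$\Pi\nu_a+p_a^2\sum_b\nu_b=\mathcal O_*(N^{-1/3}).$$
Summing over $a$ gives $\sum_b\nu_b=\mathcal O_*(N^{-1/3})$, and then $\nu_a=\mathcal O_*(N^{-4/3})$.

*Covariances.* If $a'\notin\{a,b\}$, then $\omega_{a'}$ is $\mathcal H$-measurable. So for $a'\ne a$, only the term $b=a'$ contributes to $\mathbb E[\gamma_a\omega_{a'}|\mathcal F_k]$, which is therefore $\mathcal O_*(N^{-2})$. The covariance formula follows from $\omega_a-\gamma_a=\mathcal O_*(N^{-1})$. ∎

## Appendix B: Proof of Lemma IV.3

All processes are frozen at $k^\dagger$. Before that time $\|\mathbf h_j\|^2\asymp N$ for unselected $j$. By (3), the selected indices satisfy $\sum_k\|\xi_i\|^2\le CN$.

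*Step 1: representation.* Lemma IV.2 turns (3) into
$$\xi_a(k+1)-\xi_a(k)=x_a\frac{x_i\|\mathbf h_a\|^2}{N\Pi}\xi_i-\frac{\|\mathbf h_a\|}{\|\mathbf h_i\|}(\gamma_a+\epsilon_a)\xi_i .$$
Let $m^N$ have increments $x_i(M-k)\xi_i/(N\Pi)$. Let the martingale $W_a$ have increments $-\gamma_a\xi_i\|\mathbf h_a\|/\|\mathbf h_i\|$. From the step that selects $a$ onward, continue $W_a$ with increments $\xi_i/\|\mathbf h_i\|$ multiplied by fresh standard normal variables.

Gaussian conditioning on $\mathbf y_0$ gives $\xi_a^1(0)=x_am_1^N(0)+\tilde g_a$. Here the $\tilde g_a$ are i.i.d. standard normal, and $m_1^N(0)=(\|\mathbf y_0\|-\langle\mathbf x,\tilde{\mathbf g}\rangle)/\|\mathbf x\|^2$. Put $W_a(0)=(\tilde g_a,0)^T$ and $m_2^N(0)=0$.

Let $\Delta_a$ be the largest value of $\|\xi_a-x_am^N-(0,v_a)^T-W_a\|$ while $a$ is unselected. The terms $\epsilon_a$ contribute a vector of norm $\mathcal O_*(1)$ to $(\Delta_a)_a$. Replacing $\|\mathbf h_a\|^2$ by $M-k$ contributes at most $CN^{-1/4}$ to each entry. Thus $\Delta_a=\mathcal O_*(1)$ and $\sum_a\Delta_a^2=\mathcal O_*(N^{1/2})$.

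*Step 2: w.h.p., (4) still holds at $k^\dagger$.* The first condition follows from the inequality in Lemma IV.1. Burkholder's inequality gives $\sup_k\|W_a\|=\mathcal O_*(1)$. Hence $\sup_k\|\xi_a\|=\mathcal O_*(1)$, and a union bound gives the second condition.

For the third, note that $\|\mathbf h_a(k+1)\|^2=\|\mathbf h_a(k)\|^2(1-\omega_a^2)$. So the increments of $\|\mathbf h_a\|^2/(M-k)$ are $\mathcal O_*(N^{-1})$, with conditional means $\mathcal O_*(N^{-4/3})$. The largest deviation of this ratio from $1$ is therefore $\mathcal O_*(N^{-1/3})$.

*Step 3: compactness and part (i).* We use the martingale method for empirical measures [17]. The averages $N^{-1}\sum_a\sup_k\|\xi_a\|^4$ are tight. By Cauchy–Schwarz, the linear interpolations of $\Gamma$ in the time $s=k/N$ have tight Hölder-$\frac12$ norms. Those of $m^N$ have derivatives bounded in $L^2$.

The bracket increments of $W_a$ are dominated by those of $C\,\mathrm{tr}\,\Gamma$, and its jumps vanish. So the $W_a$ are tight uniformly in $a$, with continuous limits [18, Ch. VI]. Hence the empirical laws of $(x_a,v_a,W_a,\zeta_a)$ are tight, and we extract a joint limit.

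Fix $s<s'$, $\vartheta\in\mathbb R^2$, and a bounded continuous function $F$. Consider
$$F(x_a,v_a,W_a|_{[0,s]})\Big(e^{\mathrm i\vartheta^T(W_a(s')-W_a(s))+\frac12\vartheta^T(\Gamma(s')-\Gamma(s))\vartheta}-1\Big).$$
By Taylor expansion and Lemma IV.2, this is a martingale transform of $W_a$ with bounded coefficients, up to $o(1)$ in $L^1$. The cross brackets for $a\ne a'$ are $o(1)$ in $L^1$, again by Lemma IV.2. So the average over $a$ tends to zero in probability. A countable family of such tests identifies the law of $W$ as stated.

The identities (5) are the limits of $|T^k|=k$, of $\sum_jx_j\xi_j=\mathbf b$, and of (3). The fourth moments supply uniform integrability, and $\mathbf b/N\to(R,0)^T$. Step 2 and the continuity of $\Gamma$ give the assertions about $s_1$.

*Step 4: parts (ii) and (iii).* Cauchy–Schwarz gives $m_2^2\le C\Gamma_{22}$. If $\Gamma_{22}(s)=0$ for some $s>0$ in the hybrid case, then $\xi^2=V\ne0$ on $[0,s]$, contradicting (5).

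In both cases, Lemma IV.1 now applies with $\tilde\Gamma^{-1}\mathbf b/\|\mathbf y_0\|\to(1,\mu)^T/\Theta$, locally uniformly for $s>0$. This gives the limit of the residual. The squared denominators in the selection rule agree with one another up to a factor $1+o(1)$.

Discard the $o(N)$ indices with $\Delta_a>N^{-1/8}$. Each point in the support of the limiting law is a limit of remaining indices. So any two such points with $0<\zeta<\zeta'$ satisfy $|Z'_\zeta|\le|Z_\zeta|$.

Define $\lambda(s)$ as the supremum of $|Z_s|$ over support points with $\zeta>s$. It is lower semicontinuous. It is at least $R$, because $\mathbb E[XZ_s;\zeta>s]=R$. By construction, $|Z_s|\le\lambda(s)$ for $s<\zeta$, and $|Z_\zeta|\ge\lambda(\zeta)$ if $\zeta\le s_1$.

Thus $\zeta$ lies between the first time at which $|Z|\ge\lambda$ and the infimum of the times at which $|Z|>\lambda$. These two times agree almost surely. Otherwise $\sup(Z-\lambda)$ or $\sup(-Z-\lambda)$ over some rational interval would have an atom at zero. That is impossible, because $Z$ contains the independent Gaussian summand $W_0^1$.

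Also, $|Z_\zeta|\le\liminf_{u\uparrow\zeta}\lambda(u)$. A function is strictly below its left lower limit at only countably many points, and $\zeta$ has no atoms in $[0,s_1]$. So $|Z_\zeta|=\lambda(\zeta)$ almost surely.

Finally, $1\le\Theta\le\Gamma_{11}$ gives $\Theta(0+)=1$, and
$$d\Theta=(1,\mu)\,d\Gamma\,(1,\mu)^T=\lambda^2(\delta-s)^{-1}ds.\qquad∎$$

## Appendix C: Proof of Lemma IV.4

Deleting the first row decreases both left sides in (6), so we may consider $\mathbf G$. For fixed $J$, the squared residual is distributed as $\|\mathbf x_{J^c}\|^2\chi^2_d$, with $d=M-|J|$. We have $\mathbb P(\chi^2_d\le td)\le(et)^{d/2}$. For $|J|\ge2$, [19, Prop. A.3] gives
$$\mathbb P(\sigma_{\min}(\mathbf G_J)\le t)\le\big(et\sqrt M/(d+1)\big)^{d+1}.$$
Since $d\ge(\delta-s_0-o(1))N$, both failure probabilities are below $3^{-N}$ for small $\alpha$. A union bound over $J$ proves (6).

For the second part, order the $\ell$ missing coefficients by decreasing magnitude. Let $B_j$ index the first $\min(2^j-1,\ell)$ of them. Let $t_j$ be the sum of squares of the others. For a later selected set $J$ with residual $\mathbf r$, (6) gives
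$$\|\mathbf r\|^2-\alpha'Nt_j\le\|\mathbf r\|^2-\|\mathbf P^\perp_{J\cup B_j}\mathbf y\|^2\le\frac{2^j}{\alpha N}\max_a\langle\boldsymbol\phi_a,\mathbf r\rangle^2.$$
One iteration of OLS lowers $\|\mathbf r\|^2$ by at least $\max_a\langle\boldsymbol\phi_a,\mathbf r\rangle^2/(\alpha'N)$. OMP is considered only in the uncorrelated case. There the same bound holds on the event $\|\mathbf G\|^2\le5N$, which we include, after increasing $\alpha'$ to at least $5$.

Put $q=4\alpha'/\alpha$. Then $C_12^j$ iterations bring the squared residual down to at most $\alpha'Nt_j+\|\mathbf r\|^2/(2q)$.

Let $n\ge1$ be the first index with $t_n\le t_{n-1}/q$. Then $t_{n-1}>0$, and $t_j\le q^{n-1-j}t_{n-1}$ for $j<n$. Applying the preceding bound for $j=1,\dots,n$ gives
$$\|\mathbf r\|^2\le\alpha'N\sum_{j=0}^n(2q)^{j-n}t_j\le2\alpha'Nt_{n-1}/q<\alpha Nt_{n-1}.$$
By (6), the missing coefficients now have sum of squares below $t_{n-1}$. So at least $2^{n-1}$ of them were selected within $C_12^{n+1}$ iterations. Repeating the argument exhausts the support in $4C_1\ell$ iterations. With $C=4C_1+1$, every set used has size at most $s_0N$. ∎

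## Appendix D: Proof of Lemma V.1

We compare two solutions at equal quantiles of $|Z|$, which avoids the need for any smoothness of $\lambda$. We may assume that $\pi$ is symmetric.

*Step 1: bounds.* By (7), $\lambda\ge R$ and $E(s)\ge R^2/\mathbb EZ_s^2\ge c$. As in Appendix B, touching the boundary and crossing it coincide almost surely, and $|Z_\zeta|=\lambda(\zeta)$. In particular, every power of $\lambda$ is integrable.

Put $\sigma=\lambda/\sqrt{\delta-s}$ and $\kappa=m'/\sigma$. Optional stopping in (7) gives $m'E\,ds=\mathbb E[XZ_\zeta;\zeta\in ds]$, that is,
$$\kappa(s)=\frac{\sqrt{\delta-s}}{E(s)}\,\mathbb E[X\,\mathrm{sgn}Z_\zeta\mid\zeta=s].\tag{15}$$
So $\kappa$ and $m'/\sigma^2$ are bounded.

Let $f(s,c,x)$ be the density of $Z_s$ on $\{\zeta>s\}$, given $X=x$. In the open set $\{|c|<\lambda(s)\}$ it is positive and solves
$$\partial_sf=\tfrac12\sigma^2\partial_c^2f-\sigma\kappa x\,\partial_cf .\tag{16}$$
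This is the heat equation in the variables $(\Theta,c-xm)$. So in that set $f$ is smooth in $c$ and locally absolutely continuous in $s$.

For $0\le c<\lambda(s)$, define
$$F=2\int f\,d\pi(x),\qquad p=2f/F,\qquad\bar x=\int xp\,d\pi .$$
Then $F\le1$, since $\Theta\ge1$.

The density of $Z_s$ on $\{\zeta\le s\}$ is a mixture of Gaussian densities with variances at least $R^2(s-\zeta)$. It is continuous, because $\zeta$ is uniform. Hence $F(s,c)\to0$ as $c\uparrow\lambda(s)$, whenever $\lambda(s)<\infty$.

*Step 2: $|\partial_c\ln p|\le C$.* Let $L_0$ bound $|m(0)|$ and $|m'|/\sigma^2$. First impose the barrier at finitely many times only. We show by induction that $f(\cdot,0)$ is log-concave and that $f(\cdot,x)/(e^{L_0c}f(\cdot,0))$ is nonincreasing in $c$.

Both properties hold initially and survive restriction to an interval. Between restrictions, the densities are convolved with a Gaussian of some variance $\tau$, and $f(\cdot,x)$ is shifted by some $d\le L_0\tau$. Gaussian convolution preserves log-concavity and monotone likelihood ratios. If it maps $f(\cdot,0)$ to $\tilde f$, then convolution and shift map $e^{L_0c}f(\cdot,0)$ to a multiple of $e^{L_0c}\tilde f(c+L_0\tau-d)$. The ratio $\tilde f(c+L_0\tau-d)/\tilde f(c)$ is nonincreasing by log-concavity, which completes the induction.

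The reflected argument gives the opposite bound, so $\ln(f(\cdot,x)/f(\cdot,0))$ is $L_0$-Lipschitz. Now let the times increase to a countable set that is dense in the graph of $\lambda$. The densities decrease to $f$, and the claim follows. In particular, $p$ has a limit at $c=\lambda(s)<\infty$. We mark such limits with the superscript $\partial$.

*Step 3: mass coordinates.* Use $t=\int_0^cF\in[0,1-s)$ as the space variable. Put
$$u=\sigma\partial_c\ln p=\sigma F\partial_t\ln p,\qquad z=u/2-\kappa(x-\bar x).$$
Then $|u|+|z|\le C\sigma$ and $\int pz\,d\pi=0$. By symmetry, the total flux through $c=0$ vanishes. So (16) becomes
$$\partial_tc=1/F,\qquad\partial_sc=-\tfrac12\sigma^2\partial_tF+\sigma\kappa\bar x,\qquad\partial_sp=\partial_t(\sigma Fpz).\tag{17}$$

The flux of type $x$ through the curve $t=1-s-\eta$ is $p-\sigma Fpz$. It tends to $p^\partial$ as $\eta\to0$. Take a smooth odd $\chi$ with $\chi=1$ on $[R/2,\infty)$. Compute the increments of $\mathbb E[X\chi(Z_s);\zeta>s]$ once from this flux and once by Itô's formula. Comparing the two shows that the conditional mean in (15) equals $\bar x^\partial(s)$ for almost every $s$.

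*Step 4: two identities.* Take two solutions, indexed $1$ and $2$. Write $[a]=a_1-a_2$ for differences at the same $(s,t,x)$. Define
$$\bar\sigma=\max(\sigma_1,\sigma_2),\qquad\theta=\frac{\sigma_1F_1}{\sigma_2F_2},\qquad D=\sigma_1\sigma_2(\theta+\theta^{-1}-2)\ge[\sigma F]^2,$$
$$q=\sqrt{p_1p_2},\qquad h=1-\int q\,d\pi=\tfrac12\int[\sqrt p]^2d\pi,\qquad I=\int q[u]^2d\pi .$$
Note that $[\bar x]^2\le8h$. From (17),
$$\partial_s[c]^2=-\partial_t\big([c][\sigma^2F]\big)+[\sigma]^2-D+2[c][\sigma\kappa\bar x],\tag{18}$$
$$\partial_sh=-\tfrac12\partial_tQ-\tfrac14\int q\,\Xi\,d\pi,\tag{19}$$
where
$$Q=\int q(\sigma_1F_1z_1+\sigma_2F_2z_2)\,d\pi,\qquad\Xi=z_1u_1+z_2u_2-\theta z_1u_2-\theta^{-1}z_2u_1 .$$

To bound $\Xi$, suppose $\theta\ge1$; the other case is symmetric. Then
$$\Xi=[z][u]-(\theta+\theta^{-1}-2)z_1u_2+(1-\theta^{-1})(z_2u_1-z_1u_2).$$
We have $(1-\theta^{-1})^2\le\theta+\theta^{-1}-2$. Also, $z_2u_1-z_1u_2=z_l[u]-u_l[z]$ for either $l$, and we choose the $l$ with the smaller $\sigma_l$. Since $[z]=[u]/2+\mathcal O(|[\kappa]|+\sqrt h)$, it follows that
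$$\Xi\ge\tfrac14[u]^2-C(D+[\kappa]^2+h).\tag{20}$$

Using $\int p_lz_l\,d\pi=0$, we can write $Q=-\int[\sqrt p]\,[\sqrt p\,\sigma Fz]\,d\pi$. Splitting the last difference so that the smaller of $\sqrt{p_1},\sqrt{p_2}$ multiplies $[\sigma Fz]$ gives the first bound below. The other two are immediate.
$$\begin{aligned}|Q|&\le C\bar\sigma^2h+C\bar\sigma\sqrt h\,(D+I+[\kappa]^2)^{1/2},\\ |[\sigma^2F]|&\le\bar\sigma(\sqrt D+|[\sigma]|),\\ |[\sigma\kappa\bar x]|&\le C|[\sigma]|+C\bar\sigma(|[\kappa]|+\sqrt h).\end{aligned}\tag{21}$$

*Step 5: the energy estimate.* For constants $A,n\ge1$, let
$$\mathcal E(s)=\int_0^{1-s}e^{-n(1-s-t)}\big(A[c]^2+h\big)dt .$$
Integrate (18) and (19) against this weight over $t<1-s-\eta$ and a compact interval of positive times, and let $\eta\to0$.

The fluxes vanish at $t=0$ by symmetry. At the upper end they are bounded by $C\bar\sigma^3(F_1+F_2)$, so they disappear by dominated convergence. The shrinking domain contributes $-(A[\lambda]^2+h^\partial)$.

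Choose $A$, independently of $n$, so that $-AD$ absorbs the multiple of $D$ from (20) with room to spare. Apply Young's inequality to the terms bounded in (21), putting all factors of $n$ on $[c]^2$ and $h$. The weight has integral at most $1/n$, so in the integrated sense
$$\mathcal E'\le-([\lambda]^2+h^\partial)+\frac{C_0}{n}\big([\sigma]^2+[\kappa]^2\big)+C_n\bar\sigma^2\mathcal E,$$
with $C_0$ independent of $n$.

Since $E=\int_0^{1-s}\int x^2p\,d\pi\,dt$, we have $[E]^2\le8e^n\mathcal E$. By (15) and Step 3,
$$[\sigma]^2+[\kappa]^2\le C_1([\lambda]^2+h^\partial)+C_n\mathcal E,$$
with $C_1$ independent of $n$. Taking $n\ge C_0C_1$ gives $\mathcal E'\le C\bar\sigma^2\mathcal E$.

As $s\to0$, each $f_l$ is dominated by its free Gaussian density, and the missing mass is $s$. So $c_1$ and $c_2$ tend to the same initial quantile function in $L^2(dt)$. By Step 2, $p_1$ and $p_2$ tend to the same limit in $L^1(\pi)$ for each $t$. Hence $\mathcal E(0+)=0$.

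Since $\bar\sigma^2$ is integrable, Gronwall's inequality gives $\mathcal E\equiv0$. Letting $t\uparrow1-s$ gives $\lambda_1=\lambda_2$. Then (15) and $m(0)=R/\mathbb EX^2$ show that the two functions $m$ agree. ∎
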